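# Sharp Limits for Fréchet Change-Point Detection from Pairwise Distances and Means of Few Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-point test of Dubey and Müller is consistent when the change in Fréchet variance, or the squared distance between the Fréchet means, is of larger order than $n^{-1/2}$. It uses means of segments whose length is proportional to $n$, whereas most competing methods use only pairwise distances. We determine how far these means can be dispensed with. A procedure has *order $k$* if it sees only the distances between weighted Fréchet means of at most $k$ observations. For independent data in compact metric spaces with metric entropy $O(\delta^{-\beta})$, $0<\beta<2$, and unique weighted sample means, the worst-case detection threshold at order $k$ is
$$n^{-1/2}+(k+\log n)^{-1/\beta},$$
up to constants. For each $\beta$, the lower bound holds in one fixed space, for distributions satisfying the assumptions of Dubey and Müller. In that space pairwise distances yield only a logarithmic rate, and the root-$n$ rate is attainable exactly when $k\gtrsim n^{\beta/2}$. The upper bound rests on an approximate Carathéodory theorem for unique Fréchet means that needs no curvature condition. We also give examples of nonpositive curvature, one of them in the space of phylogenetic trees, where all tests based on pairwise distances fail.

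## 1. Introduction

A sequence of random objects has a change-point if its initial and final segments follow different distributions. For objects in a metric space, changes in location and scale are described by the Fréchet means $\mu_1,\mu_2$ and Fréchet variances $V_1,V_2$ of the two segments. Dubey and Müller (2020) developed a scan statistic for such changes. Under conditions on uniqueness, quadratic growth and metric entropy, their Theorem 3 gives power tending to one when
$$\sqrt n\,|V_1-V_2|\to\infty\qquad\text{or}\qquad \sqrt n\,d^2(\mu_1,\mu_2)\to\infty. \tag{1.1}$$
Jiang, Zhu and Shao (2023) obtained local power results on the same scale for time series. Both methods compute Fréchet means of a positive fraction of the sample.

Many other methods need only the matrix of pairwise distances. These include graph-based scans (Chen and Zhang, 2015; Chu and Chen, 2019), energy statistics (Matteson and James, 2014), kernel methods with radial kernels (Arlot, Celisse and Harchaoui, 2019) and distance profiles (Dubey and Zheng, 2023). Avoiding the cost of Fréchet means is a stated advantage of the procedures of Müller, Schuhmacher and Mateu (2022) and Zhang, Zhu and Shao (2026). In a convex subset of a Hilbert space nothing is lost, since the Fréchet scan is itself a function of the distance matrix. This suggests trying to obtain (1.1) in general from distances, from medoids, or from means of small subsamples.

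Existing results do not settle whether this is possible. Power guarantees for distance-based methods are usually expressed in the method's own discrepancy, and identification often relies on strong negative type (Lyons, 2013). The review of Song (2026) notes that a method is blind to a change that preserves the law of its representation of the data. It also notes that, for a distance matrix, preserving the laws of the individual entries is not enough. We know of no earlier minimax rate for detecting Fréchet mean or variance changes from the full distance matrix, or from means of a limited number of observations.

In this paper we find that rate. We allow a procedure to compute all weighted Fréchet means of at most $k$ observations, together with all distances between them. In compact spaces with entropy exponent $\beta\in(0,2)$ and unique weighted sample means, the worst-case threshold for detection is of order
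$$\rho_{n,k}=n^{-1/2}+(k+\log n)^{-1/\beta}. \tag{1.2}$$
A scan attaining this rate exists in every such space, and it also locates the change (Theorem 2). In one fixed space no procedure of order $k$ does better (Theorem 3 and Corollary 1). Hence (1.1) cannot in general be achieved with means of $o(n^{\beta/2})$ observations, however many such means are computed.

The upper bound requires approximating a Fréchet mean by the mean of a few weighted points. Such results are commonly proved by Maurey's sampling argument (Pisier, 1981). Boukhateb, Brunel and Stromme (2026, Theorem 5.26) extend that argument to spaces with curvature bounded above, with squared error of order $1/k$. Our Theorem 1 replaces curvature by uniqueness and entropy, and gives an excess Fréchet function of the optimal order $k^{-1/\beta}$. Its proof combines a saddle point argument with exponential perturbations, whose use for controlling near-ties we borrow from Miller, Peng and Xu (2013). The lower bounds combine geometric constructions with the birthday argument familiar from distribution testing (Batu et al., 2013).

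Section 2 introduces the procedures and a scan function. Section 3 contains the main results, Section 4 treats spaces of nonpositive curvature, and Section 5 discusses the scope of the results. All proofs are in the Appendices.

## 2. Methodology

### 2.1. Model

Let $(\Omega,d)$ be a compact metric space of diameter at most $D$, and let $Y_1,\dots,Y_n$ be independent random objects in $\Omega$. Fix $c\in(0,1/2)$. We test
$$H_0:\ Y_1,\dots,Y_n\sim P_1$$
against
$$H_1:\ Y_1,\dots,Y_{\lfloor n\tau\rfloor}\sim P_1,\qquad Y_{\lfloor n\tau\rfloor+1},\dots,Y_n\sim P_2,\qquad \tau\in[c,1-c].$$

For a probability measure $P$, put $F_P(\omega)=\int d^2(y,\omega)\,dP(y)$ and $V(P)=\min F_P$. The minimizer is denoted by $\mu_P$ when it is unique. For $P=P_j$ we write $F_j,V_j,\mu_j$. We measure the size of the change by
$$\Delta=|V_1-V_2|+\min_{\omega}\{F_1(\omega)-V_1+F_2(\omega)-V_2\}. \tag{2.1}$$
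The second term is twice the between-group term of the Fréchet analysis of variance with equal weights (Dubey and Müller, 2019). If $F_j-V_j\ge\kappa\, d^2(\cdot,\mu_j)$ for $j=1,2$, then
$$\Delta\ge |V_1-V_2|+\tfrac{\kappa}{2}\,d^2(\mu_1,\mu_2).$$
In that case a guarantee in terms of $\Delta$ covers both alternatives in (1.1).

### 2.2. Procedures of order $k$

For $1\le k\le n$, let $\mathcal A_k$ be the set of probability vectors $\alpha\in\mathbb R^n$ with at most $k$ nonzero entries. Define
$$\hat\mu_\alpha=\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^n\alpha_i d^2(Y_i,\omega),\qquad 
\mathcal D_k=\big(d(\hat\mu_\alpha,\hat\mu_{\alpha'})\big)_{\alpha,\alpha'\in\mathcal A_k}.$$
Uniqueness of these means is assumed below. A test or estimator has **order $k$** if it is a possibly randomized function of $\mathcal D_k$. It may depend on $\Omega$, and its computing time is unrestricted.

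Each observation is its own mean, so $\mathcal D_1$ is the distance matrix. The distance-based methods listed in Section 1 have order one, as do medoid-based scans and their permutation or bootstrap versions. The scan of Dubey and Müller has order $n$.

### 2.3. A scan function of order $k$

Let
$$\mathcal G=\begin{cases}\{d^2(\cdot,\hat\mu_\alpha):\alpha\in\mathcal A_k\},& k\ge\log n,\\ \{g:\Omega\to\mathbb R:\ g\text{ is }2D\text{-Lipschitz}\},& k<\log n.\end{cases}$$
We use a seminorm scan of the kind studied by Dümbgen (1991),
$$W_n(m)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i\le m}g(Y_i)-\frac m{n^2}\sum_{i\le n}g(Y_i)\Big|,\qquad 1\le m\le n. \tag{2.2}$$
Let $n\hat\tau$ be its smallest maximizer.

This scan has order $k$. In the first case, $\mathcal D_k$ contains every $d(Y_i,\hat\mu_\alpha)$. In the second, a Lipschitz function on the sample extends to $\Omega$ with the same constant, so (2.2) depends only on $\mathcal D_1$.

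## 3. Theory

### 3.1. Assumptions

Let $N(\delta,A)$ be the covering number of $A\subset\Omega$ at radius $\delta$, and put $N(\delta)=N(\delta,\Omega)$. The upper bound uses two assumptions.

**(U)** Every probability measure carried by finitely many points of $\operatorname{supp}P_1\cup\operatorname{supp}P_2$ has a unique Fréchet mean.

**(E)** For some $K>0$ and $\beta\in(0,2)$, $\log N(\delta)\le K\delta^{-\beta}$ for all $\delta>0$.

The lower bound remains true when two more are imposed.

**(Q)** For some $\kappa>0$ and every mixture $P=\gamma P_1+(1-\gamma)P_2$, $0\le\gamma\le1$, we have $F_P-V(P)\ge\kappa\, d^2(\cdot,\mu_P)$ on $\Omega$, and $F_P-V(P)\le\kappa^{-1}d^2(\cdot,\mu_P)$ on a neighborhood of $\mu_P$.

**(L)** For every $\omega\in\Omega$, $\int_0^1\sqrt{\log N(t\delta,B_\delta(\omega))}\,dt=O(1)$ as $\delta\to0$.

For finitely supported $P_1,P_2$, these four conditions imply assumptions (A1)–(A4) of Dubey and Müller (2020). Their (A3) consists of (E) and (L). Condition (Q) gives (A1), and it gives (A4) with the remainder $O(\delta^2)$ stated there. Condition (U) gives the uniqueness in (A2), and the separation in (A2) then follows from compactness of $\Omega$ and of the simplex of measures on the support.

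### 3.2. Main results

We begin with a deterministic result.

**Theorem 1.** *Let $\Omega$ be compact with diameter at most $D$. Let $S\subset\Omega$ be a finite set on which every probability measure has a unique Fréchet mean in $\Omega$. For every probability measure $P$ on $S$ and every $\delta>0$, there is a probability measure $Q$ on $S$ with at most $40\log\{8N(\delta)\}$ atoms such that*
$$F_P(\mu_Q)\le V(P)+40D\delta .$$

Under (E), it follows that for every $k\ge1$ some $Q$ with at most $k$ atoms satisfies
$$F_P(\mu_Q)\le V(P)+Ck^{-1/\beta},\qquad C=C(D,K,\beta). \tag{3.1}$$
For $k\ge80\log 8$, take $\delta=(80K/k)^{1/\beta}$. For smaller $k$, use $F_P\le D^2$.

To prove Theorem 1, we perturb the squared distances at random and minimize the average of the largest perturbed values. Uniqueness makes the minimizer a weighted Fréchet mean of the points attaining those values. The perturbation ensures that there are few such points.

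Applying (3.1) to the two segments gives the upper bound.

**Theorem 2.** *Assume (U) and (E), and let $\eta\in(0,1)$. There are constants $C_1,C_2$, depending only on $c,D,K,\beta,\eta$, such that the following hold for all $n\ge2/c$ and $1\le k\le n$.*

*(i) The test that rejects when $\max_mW_n(m)>C_1\rho_{n,k}$ has level at most $\eta$. Its power is at least $1-\eta$ whenever $\Delta\ge C_2\rho_{n,k}$.*

*(ii) Under $H_1$ with $\Delta>0$, we have $|\hat\tau-\tau|\le C_2\rho_{n,k}/\Delta$ with probability at least $1-\eta$.*

The next result shows that the dependence on $k$ cannot be improved.

**Theorem 3.** *For every $\beta\in(0,2)$ there are a compact metric space $\Omega$ satisfying (E) and (L), and a constant $\kappa>0$, with the following property. For all $n\ge2$ and $1\le k\le n$, there are finitely supported $P_1,P_2$ satisfying (U) and (Q) with this $\kappa$, such that:*

*(i) With constants depending only on $\beta$,*
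$$|V_1-V_2|\asymp d^2(\mu_1,\mu_2)\asymp(k+\log n)^{-1/\beta}.$$

*(ii) The laws of $\mathcal D_k$ under $H_0$, and under $H_1$ for the various values of $\tau$, are pairwise within $1/n$ in total variation.*

Thus the power of any test of order $k$ exceeds its size by at most $1/n$, even if $P_1$, $P_2$ and $\tau$ are known. If $k=o(n^{\beta/2})$, this happens although both conditions in (1.1) hold. Estimation fails too. For one of the two locations $\tau=c$ and $\tau=1-c$, any estimator of order $k$ has error at least $1/2-c$ with probability at least $(1-1/n)/2$.

In the construction, the two populations occupy different legs of a tree and are spread over at least $4k$ cells. A mean involving at most a quarter of the cells stays in a region where the two kinds of legs can be exchanged by an isometry. The population means lie outside this region.

To combine the bounds, fix the space and the constant $\kappa$ of Theorem 3. Let $\Delta^*_{n,k}$ be the infimum of those $r$ for which some test of order $k$ has both error probabilities at most $1/5$, uniformly over distributions satisfying (U) and (Q), against alternatives with $\Delta\ge r$.

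**Corollary 1.** *The space in Theorem 3 can be chosen so that $\Delta^*_{n,k}\asymp\rho_{n,k}$, uniformly in $n\ge2/c$ and $1\le k\le n$. In particular, $\Delta^*_{n,1}\asymp(\log n)^{-1/\beta}$, and $\Delta^*_{n,k}=O(n^{-1/2})$ if and only if $k\gtrsim n^{\beta/2}$.*

## 4. Examples with nonpositive curvature

### 4.1. Phylogenetic trees

Consider the space of rooted trees with $2s$ leaves, $s\ge3$, with the metric of Billera, Holmes and Vogtmann (2001). An interior edge is identified with the set of leaves below it. Divide the leaves into halves $\mathsf L$ and $\mathsf R$. Each half has
$$N_s=\binom{s}{\lfloor s/2\rfloor+1}$$
subsets of size $\lfloor s/2\rfloor+1$.

For each such $A\subset\mathsf L$, let $L_A$ be the tree whose interior edges are $A$, of length $1$, and $\mathsf L$, of length $\sqrt2$. For each such $B\subset\mathsf R$, let $R_B$ have the single interior edge $B$, of length $1$. Fix $0<\pi_1<\pi_2<1/2$. Under $P_j$, draw a uniform $L_A$ with probability $\pi_j$, and a uniform $R_B$ otherwise.

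**Proposition 1.** *For these distributions, $V_j=1+2\pi_j(1-\pi_j)$ and $d^2(\mu_1,\mu_2)=2(\pi_1-\pi_2)^2$. Under both hypotheses, all pairwise distances in the sample equal $2$ with probability at least $1-n^2/(2N_s)$.*

*If $n\to\infty$ and $n^2/N_s\to0$, the test of Dubey and Müller has asymptotically correct level and power tending to one, while the power of every test of order one exceeds its size by $o(1)$.*

With 100 leaves, $N_s>1.2\times10^{14}$. Even with a million observed trees, no distance-based test has power exceeding its size by more than $0.005$.

### 4.2. A fixed Hadamard space

In Theorem 3, the bound in (L) depends on the center $\omega$, as (A3) permits. For pairwise distances, the logarithmic rate persists when all the population means have Euclidean neighborhoods of a fixed radius.

**Proposition 2.** *For every $\beta\in(0,2)$ there is a compact Hadamard space satisfying (E) and (L) with the following property. For every $n\ge2$ there are finitely supported $P_1,P_2$ satisfying (U), and (Q) with $\kappa=1$, such that*
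$$|V_1-V_2|\asymp(\log n)^{-1/\beta}$$
*and conclusion (ii) of Theorem 3 holds for $k=1$. The ball of radius $1/2$ about the mean of any mixture of $P_1$ and $P_2$ is isometric to a ball in $\mathbb R^3$.*

## 5. Discussion

Under the assumptions of Dubey and Müller, means of long segments can carry information that no function of the distance matrix recovers. In the worst case, detecting a change of size $\Delta$ takes of order $\Delta^{-2}$ observations when all means are available. With pairwise distances alone it takes $\exp\{\Theta(\Delta^{-\beta})\}$ observations. Means of $O(\log n)$ observations do not improve the rate of the distance matrix.

These are worst-case statements over spaces. Particular spaces, such as convex subsets of Hilbert spaces, allow better rates at small $k$. The lower bounds concern reference points generated from the data, and do not apply if suitable reference points are supplied externally. The upper bound concerns information only, and we do not claim that (2.2) can be computed efficiently. We have not determined the rate for $k>1$ within Hadamard spaces, or under a version of (L) that is uniform in $\omega$.

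## Appendix A. Upper bounds

### Proof of Theorem 1

Write $N=N(\delta)$ and $m=\lceil6\log(8N)\rceil$, and put
$$g_\omega(y)=\frac{d^2(y,\omega)-d^2(y,\mu_P)}{10D\delta}.$$
Fix a $\delta$-net $\mathcal N$ of size $N$. For each $\omega$ there is $\nu\in\mathcal N$ with $\|g_\omega-g_\nu\|_\infty\le1/5$.

*Step 1: Random scores.* Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Let $X_1,X_2,\dots$ be independent draws from $P$, independent of that process. Define
$$s_l(\omega)=g_\omega(X_l)-\log\Gamma_l,$$
and let $s_{(j)}(\omega)$ be the $j$th largest score.

For fixed $\omega$, the points $\Gamma_le^{-g_\omega(X_l)}$ are a superposition of independent Poisson processes with rates $P(\{y\})e^{g_\omega(y)}$, $y\in S$. They therefore form a Poisson process with rate $Z_\omega=\int e^{g_\omega}dP$. Hence $s_{(j)}(\omega)$ has the law of $\log Z_\omega-\log G_j$, where $G_j\sim\mathrm{Gamma}(j,1)$.

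By Chernoff's bound, each of the events $\{G_j\ge2j\}$ and $\{G_j\le j/2\}$ has probability at most $e^{-j/6}$. Also, $\sum_{l\le m}\log(\Gamma_{m+1}/\Gamma_l)$ has the law of $G_m$, because the ratios $\Gamma_l/\Gamma_{m+1}$ are uniform order statistics. So, with probability at least $1-(2N+2)e^{-m/6}\ge1/2$,
$$s_{(m)}(\nu)\ge\log\frac{Z_\nu}{2m},\qquad s_{(6m)}(\nu)\le\log\frac{Z_\nu}{3m}\qquad\text{for all }\nu\in\mathcal N,$$
and
$$-\frac1m\sum_{l\le m}\log\Gamma_l\le2-\log\frac m2. \tag{A.1}$$

Fix such a realization with $\Gamma_l\to\infty$. Since $\log(3/2)>2/5$, and $\log Z_\nu\ge\int g_\nu\,dP$ by Jensen's inequality, every $\omega\in\Omega$ satisfies
$$s_{(m)}(\omega)>s_{(6m)}(\omega),\qquad s_{(m)}(\omega)\ge\int g_\omega\,dP-\frac25-\log(2m). \tag{A.2}$$
The functions $g_\omega$ are uniformly bounded. We can therefore choose $L$ so that, for every $\omega$, the $6m$ largest scores have indices at most $L$. Write $s(\omega)=(s_l(\omega))_{l\le L}$.

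*Step 2: A saddle point.* Let
$$\mathcal W=\Big\{w\in[0,1/m]^L:\sum_lw_l=1\Big\},\qquad H(w)=\min_\omega\langle w,s(\omega)\rangle.$$
The minimum is attained only at the Fréchet mean $\omega(w)$ of $\sum_lw_l\delta_{X_l}$. By uniqueness and compactness, $\omega(w)$ is continuous in $w$.

Let $w^*$ maximize $H$ over $\mathcal W$, and put $\omega^*=\omega(w^*)$. For $w\in\mathcal W$ and $w_t=(1-t)w^*+tw$, $0<t<1$,
$$H(w^*)\ge H(w_t)\ge(1-t)H(w^*)+t\langle w,s(\omega(w_t))\rangle .$$
Rearranging, dividing by $t$ and letting $t\to0$ gives
$$\langle w,s(\omega^*)\rangle\le H(w^*)=\langle w^*,s(\omega^*)\rangle .$$
Thus $w^*$ maximizes $\langle\cdot,s(\omega^*)\rangle$ over $\mathcal W$. Consequently $H(w^*)$ is the average of the $m$ largest scores at $\omega^*$, and $w^*_l=0$ whenever $s_l(\omega^*)<s_{(m)}(\omega^*)$.

*Step 3: Conclusion.* Let $Q=\sum_lw_l^*\delta_{X_l}$, so that $\mu_Q=\omega^*$. By the first part of (A.2), $Q$ has fewer than $6m\le40\log(8N)$ atoms. Since $s_l(\mu_P)=-\log\Gamma_l$, (A.1) gives
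$$s_{(m)}(\omega^*)\le H(w^*)\le\langle w^*,s(\mu_P)\rangle\le2-\log(m/2).$$
The second part of (A.2) now yields $\int g_{\omega^*}dP\le12/5+\log4<4$, which is the assertion. ∎

### Proof of Theorem 2

Write $\rho=\rho_{n,k}$. Constants $C$ depend only on $c,D,K,\beta,\eta$.

*Step 1: Stochastic error.* Let $\mathcal H=\{d^2(\cdot,\omega):\omega\in\Omega\}$ if $k\ge\log n$, and $\mathcal H=\mathcal G$ otherwise. This class is deterministic and contains $\mathcal G$. Put
$$E_m=\sup_{g\in\mathcal H}\Big|\frac1n\sum_{i\le m}\{g(Y_i)-\mathbb Eg(Y_i)\}\Big|.$$

In the first case, $\|d^2(\cdot,\omega)-d^2(\cdot,\omega')\|_\infty\le2D\,d(\omega,\omega')$. Hoeffding's inequality and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) give
$$\mathbb EE_n\le Cn^{-1/2}\Big(1+\int_0^D\sqrt{\log N(\delta)}\,d\delta\Big)\le Cn^{-1/2}.$$

In the second case we may normalize the functions to vanish at a fixed point. Partition $\Omega$ into $N(\delta)$ cells of diameter at most $2\delta$, and replace each function by a constant on each cell. Applying the Cauchy–Schwarz inequality to the cell counts gives
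$$\mathbb EE_n\le C\big\{\delta+\sqrt{N(\delta)/n}\big\}.$$
For $\delta=(2K/\log n)^{1/\beta}$ we have $N(\delta)\le\sqrt n$, so this bound is at most $C(\log n)^{-1/\beta}$.

In both cases $\mathbb EE_n\le C\rho$. The sequence $(E_m)$ is a nonnegative submartingale. By Doob's inequality we can choose $C_1$ so that $\max_mE_m\le C_1\rho/2$ with probability at least $1-\eta$. We work on this event. Under $H_0$ it implies $\max_mW_n(m)\le C_1\rho$, which proves the claim about the level.

*Step 2: Signal.* Under $H_1$, let $\tau_n=\lfloor n\tau\rfloor/n\in[c/2,1-c]$ and
$$A=\sup_{g\in\mathcal G}\Big|\int g\,d(P_1-P_2)\Big|.$$
For $j=1,2$ there is a point $\omega_j$ such that
$$d^2(\cdot,\omega_j)\in\mathcal G,\qquad F_j(\omega_j)\le V_j+C\rho .$$
If $k<\log n$, take $\omega_j=\mu_j$. Otherwise, apply (3.1) to the empirical measure of segment $j$. Its Fréchet function is uniformly within $C\rho$ of $F_j$, and $k^{-1/\beta}\le C\rho$.

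Now $\min(F_1+F_2)\le2F_j(\omega_j)+A$ for $j=1,2$. Since (2.1) can be written as $\Delta=\min(F_1+F_2)-2\min(V_1,V_2)$, we obtain
$$A\ge\Delta-C\rho. \tag{A.3}$$

*Step 3: Conclusion.* Put $w(u)=\min(u,\tau_n)\{1-\max(u,\tau_n)\}$. Step 1 gives
$$\max_m|W_n(m)-w(m/n)A|\le C_1\rho .$$
Moreover, $w(\tau_n)\ge c/4$ and $w(\tau_n)-w(u)\ge(c/2)|u-\tau_n|$.

Suppose $\Delta\ge C_2\rho$ with $C_2$ large. Then $A\ge\Delta/2$ by (A.3), so the test rejects and $|\hat\tau-\tau_n|\le8C_1\rho/(c\Delta)$. Also $|\tau_n-\tau|\le1/n\le2D^2\rho/\Delta$. This proves (i) and (ii) in this case. If $\Delta<C_2\rho$, the bound in (ii) is trivial. ∎

## Appendix B. Lower bounds

Here $M$ ranges over the powers of two with $M\ge M_0$, and $\varepsilon=\varepsilon_M=M^{-1/\beta}$. Constants depend only on $\beta$. We take $M_0$ sufficiently large, in particular so that $M\ge8$ and $\varepsilon\le1/32$.

### B.1. The building block

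Let $T$ be the metric tree consisting of the spine $[-1,1]$ and legs of length $\varepsilon$ indexed by
$$a=(e,j,\theta,i)\in\{-1,1\}\times\{1,\dots,M\}\times\{1,2\}\times\{1,\dots,2^M\}.$$
Leg $a$ is attached at the endpoint $e$ and has tip $t_a$. We call $j$ its cell, $\theta$ its type and $i$ its label. For $x\in T$, let $p(x)$ be the nearest point of the spine and let $h(x)=d_T(x,p(x))$.

Define the convex set
$$\mathcal B=\{f\in[0,2]^M:\ f_j+f_{j'}\ge2\text{ for }j\ne j'\}.$$
Let $z_j\in\mathcal B$ have $j$th coordinate $0$ and all other coordinates $2$. Then $\|f-z_j\|_\infty=f_j$ for $f\in\mathcal B$. The average of any two or more coordinates of $f\in\mathcal B$ is at least $1$.

Write $\bar f$ for the average of all coordinates, $\|f\|_M^2=M^{-1}\sum_jf_j^2$, and
$$b(f)=(\max_jf_j-\min_jf_j)^2,\qquad q(f)=\big(\tfrac32-\bar f+\varepsilon b(f)\big)_+ .$$
On $\mathcal B$, the function $q$ is convex, $2$-Lipschitz for $\|\cdot\|_\infty$, and at most $5/8$. It vanishes when $\bar f\ge7/4$, and in particular at each $z_j$. Set
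$$\Omega_M=\{(x,f)\in T\times\mathcal B:\ h(x)+\varepsilon q(f)^2\le\varepsilon\},\qquad y_a=(t_a,z_j).$$
This is a compact, geodesically convex subset of $T\times\mathbb R^M$ that contains every $y_a$.

For $\omega=(x,f)$ and $\omega'=(x',f')$, define
$$\begin{aligned}
\ell_0(\omega,\omega')&=d_T(x,x')+\varepsilon\|f-f'\|_\infty,\\
\Phi_a(\omega)&=\ell_0(y_a,\omega)+\varepsilon\theta q(f)^2=d_T(t_a,x)+\varepsilon f_j+\varepsilon\theta q(f)^2,\\
\ell(\omega,\omega')&=\max\big\{\ell_0(\omega,\omega'),\ \max_a|\Phi_a(\omega)-\Phi_a(\omega')|\big\},\\
d_*^2(\omega,\omega')&=d_T^2(x,x')+\varepsilon^2\|f-f'\|_M^2+\varepsilon\{q(f)-q(f')\}^2 .
\end{aligned}$$
Both $\ell$ and $d_*$ are metrics, and we equip $\Omega_M$ with $d=(\ell^2+d_*^2)^{1/2}$. The bounds on $q$ give $\ell_0\le\ell\le6\ell_0$ and $\ell\le\ell_0+\varepsilon$. Hence
$$d(\omega,\omega')\asymp d_T(x,x')+\varepsilon\|f-f'\|_\infty+\sqrt\varepsilon\,|q(f)-q(f')|, \tag{B.1}$$
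$$0\le d(\omega,\omega')-\sqrt2\,|p(x)-p(x')|\le C\sqrt\varepsilon . \tag{B.2}$$

Let $P_\theta$ be uniform on the points $y_a$ of type $\theta$. In the next three lemmas, means are taken in $\Omega_M$.

**Lemma 1.** *We have $\ell(y_a,\cdot)=\Phi_a$. Every probability measure $Q$ on the points $y_a$ has a unique Fréchet mean, and $F_Q-V(Q)\ge d_*^2(\cdot,\mu_Q)$.*

*Proof.* Let $a'\ne a$. Since $\Phi_{a'}(y_a)=\ell_0(y_{a'},y_a)$, the triangle inequality gives $\Phi_{a'}(y_a)-\Phi_{a'}(\omega)\le\ell_0(y_a,\omega)$.

The paths from $t_a$ to $t_{a'}$ and from $t_a$ to $x$ share an initial segment of length at least $\varepsilon-h(x)$. Thus
$$d_T(t_{a'},x)\le d_T(t_{a'},t_a)+d_T(t_a,x)-2\{\varepsilon-h(x)\}.$$
By the definition of $\Omega_M$, it follows that
$$\Phi_{a'}(\omega)-\Phi_{a'}(y_a)\le\ell_0(y_a,\omega)-2\{\varepsilon-h(x)\}+2\varepsilon q(f)^2\le\ell_0(y_a,\omega).$$
Since $\Phi_a(y_a)=0$ and $\Phi_a\ge\ell_0(y_a,\cdot)$, the first claim follows.

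Along a geodesic $(\omega_t)$ of $T\times\mathbb R^M$ in $\Omega_M$, the functions $\Phi_a$ and $q$ are nonnegative and convex. Squared distance in a tree or a Euclidean space is strongly convex, and $q(z_j)=0$. Therefore
$$F_Q(\omega_t)\le(1-t)F_Q(\omega_0)+tF_Q(\omega_1)-t(1-t)d_*^2(\omega_0,\omega_1).$$
Take $\omega_0$ to be a minimizer, rearrange, divide by $t$ and let $t\to0$. ∎

**Lemma 2.** *The pair $P_1,P_2$ satisfies (Q) with $\kappa$ independent of $M$. Moreover,*
$$V_2-V_1=\tfrac2{15}\varepsilon+O(\varepsilon^2),\qquad d^2(\mu_1,\mu_2)=\big(\tfrac2{15}\big)^2\varepsilon+O(\varepsilon^2).$$

*Proof.* Let $P$ be a mixture of $P_1$ and $P_2$. Under $P$ the type $\theta$ is independent of $(e,j,i)$, with mean $\bar\theta\in[1,2]$. Put $\bar z=2-2/M$ and $v(f)=\|f-\bar f\mathbf 1\|_M^2\le b(f)$. For $x$ on the spine, $d_T(t_a,x)=1+\varepsilon-ex$. Averaging over $e$ and $j$ and using Lemma 1, we obtain
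$$F_P(x,f)=C_M+2x^2+2\varepsilon^2v(f)+\varepsilon^2(\bar f-\bar z)^2+\varepsilon q^2+\mathbb E\big(1+\varepsilon+\varepsilon\bar f+\varepsilon\theta q^2\big)^2,$$
where $q=q(f)$ and $C_M$ depends only on $M$.

When $q>0$, we have $\bar f=3/2-q+\varepsilon b(f)$. Substitution gives
$$F_P(x,f)=\psi(q)+2x^2+2\varepsilon^2v(f)+\{2+O(\varepsilon)\}\varepsilon^2b(f), \tag{B.3}$$
where
$$\psi(q)=C_M'+\varepsilon\{(1+2\bar\theta)q^2-2q\}+\varepsilon^2R(q).$$
Here $C'_M$ does not depend on the mixture, and $R$ is a quartic polynomial with bounded coefficients. Thus $\psi''\asymp\varepsilon$ on $[0,1]$, and the minimizer $q_P$ of $\psi$ on this interval satisfies
$$q_P=\frac1{1+2\bar\theta}+O(\varepsilon),\qquad\psi(q_P)=C'_M-\frac\varepsilon{1+2\bar\theta}+O(\varepsilon^2). \tag{B.4}$$

Let $\mu=(0,(3/2-q_P)\mathbf 1)\in\Omega_M$. Let $\mathcal U$ be the neighborhood of $\mu$ where $x$ is on the spine and $|q-q_P|\le1/10$. On $\mathcal U$ we have $q>0$ and
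$$\tfrac12\sqrt{b(f)}\le\|f-(3/2-q_P)\mathbf 1\|_\infty\le\sqrt{b(f)}+|q-q_P|+\varepsilon b(f).$$
By (B.1) and (B.3), on $\mathcal U$,
$$F_P(\omega)-F_P(\mu)\asymp x^2+\varepsilon(q-q_P)^2+\varepsilon^2b(f)\asymp d^2(\omega,\mu).$$
So $\mu$ is a local minimizer, and $\mu=\mu_P$ by convexity.

Outside $\mathcal U$ we have $d_*^2(\omega,\mu)\ge\varepsilon/100$. There, (B.1) and Lemma 1 give
$$d^2(\omega,\mu)\le C\{d_*^2(\omega,\mu)+\varepsilon^2\}\le C\{F_P(\omega)-V(P)\}.$$
This proves (Q). The two expansions follow from (B.4) with $\bar\theta=1$ and $\bar\theta=2$. ∎

**Lemma 3.** *Let $k\le M/4$. For any two assignments of the laws $P_1,P_2$ to $n$ independent observations, the resulting laws of $\mathcal D_k$ are within $n^22^{-M}$ in total variation.*

*Proof.* Define a metric that does not involve the types by
$$d_0^2(\omega,\omega')=\ell_0^2(\omega,\omega')+d_T^2(x,x')+\varepsilon^2\|f-f'\|_M^2 .$$
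Then $d\ge d_0$ everywhere. On $\Omega^0=T\times\{f\in\mathcal B:q(f)=0\}$ we have $d=d_0$, because $\Phi_a=\ell_0(y_a,\cdot)$ there.

For a set $J$ of $M/4$ cells, let
$$\Omega^J=T\times\{f\in\mathcal B:f_j=2\text{ for all }j\notin J\}.$$
On this set $\bar f\ge\frac14+\frac34\cdot2=\frac74$, so $\Omega^J\subset\Omega^0$. Let $\Pi$ be the map that replaces the coordinates of $f$ outside $J$ by $2$. If $\omega_0\in\Omega^J$ and $\omega\in\Omega_M\setminus\Omega^J$, then $\Pi\omega\in\Omega^J$ and
$$d(\omega_0,\Pi\omega)=d_0(\omega_0,\Pi\omega)<d_0(\omega_0,\omega)\le d(\omega_0,\omega).$$
Hence every Fréchet mean of points of $\Omega^J$ lies in $\Omega^J$. Any $k$ observations lie in a common $\Omega^J$. So every $\hat\mu_\alpha$ with $\alpha\in\mathcal A_k$ is the unique minimizer of its Fréchet function within $(\Omega^0,d_0)$.

Couple the two samples by using the same independent uniform triples $(e,j,i)$, so that only the types differ. With probability at least $1-n^22^{-M}$, the $n$ labels are distinct. On that event, some permutation of the legs that preserves $(e,j,i)$ maps the first sample to the second. It induces an isometry of $(\Omega^0,d_0)$, which maps each $\hat\mu_\alpha$ of the first sample to the corresponding mean of the second. The two arrays $\mathcal D_k$ therefore coincide. ∎

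This also shows that the order in (3.1) is optimal. A measure $Q$ on at most $M/4$ of the points $y_a$ has $\mu_Q\in\Omega^0$. By Lemma 1 and (B.4), $F_1(\mu_Q)-V_1\ge\varepsilon q_{P_1}^2\gtrsim M^{-1/\beta}$. Condition (E) is verified in Lemma 4 below.

### B.2. A single space for all $n$ and $k$

Choose $0<\xi<\min\{1/(2\beta),\,1/\beta-1/2\}$ and put $r_M=M^{-\xi}$. For $M_0$ large,
$$r_M\le1/8,\qquad r_M\ge\sqrt M\,\varepsilon_M,\qquad r_M>C\sqrt{\varepsilon_M}, \tag{B.5}$$
where $C\ge1$ is the constant in (B.2).

Take the disjoint union of the blocks $\Omega_M$ and an interval $I=[-1,1]$ with metric $\sqrt2\,|x-x'|$. On $\Omega_M$ put $p(x,f)=p(x)$ and $r=r_M$. On $I$ let $p$ be the identity and put $r=0$. For points in different pieces, set
$$d(\omega,\omega')=\sqrt2\,|p(\omega)-p(\omega')|+r(\omega)+r(\omega').$$
Within each piece, $d$ lies between $\sqrt2|p-p'|$ and $\sqrt2|p-p'|+r$, by (B.2) and (B.5). This gives the triangle inequality. The union is compact because $r_M\to0$, and its diameter is less than $5$.

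Finally, add a Euclidean interval $[0,1]$ at distance $5$ from all other points. Call the resulting space $\Omega$.

**Lemma 4.** *The space $\Omega$ satisfies (E) and (L).*

*Proof.* Small balls centered outside $I$ lie in a single piece. By (B.1), that piece is bi-Lipschitz equivalent to a subset of the product of a finite tree and a Euclidean space. Such a space is doubling, so (L) holds at these centers.

Let $\omega\in I$, $0<\delta\le4$ and $0<t\le1$. The ball $B_\delta(\omega)$ meets only blocks with $r_M\le\delta$. Its parts in $I$ and in the blocks with $r_M\le t\delta/2$ are covered by $C/t$ balls of radius $t\delta$. At most $C\log(2/t)$ blocks remain.

In each remaining block, $p$ and $\sqrt{\varepsilon_M}\,q$ range over intervals of length at most $2\delta$. Discretize both to precision a small multiple of $t\delta$, which gives at most $(C/t)^2$ sets. By (B.1), these sets have diameter at most $t\delta$ if $t\delta\ge C\varepsilon_M$. Otherwise, also record the leg, for which there are at most $4M2^M+1$ choices, and discretize the height $h(x)$ and the $M$ coordinates of $\varepsilon_Mf$. Altogether,
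$$\log N(t\delta,B_\delta(\omega))\le C\log\frac2t+C\max_{M:\,r_M\le\delta}M\log_+\frac{C\varepsilon_M}{t\delta}. \tag{B.6}$$

Since $\int_0^1\sqrt{\log_+(A/t)}\,dt\le A$, the integral in (L) is at most
$$C+\frac C\delta\sum_{r_M\le\delta}\sqrt M\,\varepsilon_M\le C+\frac C\delta\sum_{r_M\le\delta}r_M\le C.$$
For (E), take $\omega=0$ and $\delta=4$ in (B.6). This ball contains everything except the added interval, and
$$M\log_+(C\varepsilon_M/u)=\varepsilon_M^{-\beta}\log_+(C\varepsilon_M/u)\le Cu^{-\beta}\qquad(u>0).\qquad∎$$

### Proof of Theorem 3

Let $M$ be the least power of two with $M\ge\max(M_0,4k,3\log_2n)$. Take $P_1,P_2$ on $\Omega_M$ as in Section B.1. Then $\varepsilon_M\asymp(k+\log n)^{-1/\beta}$ and $n^22^{-M}\le1/n$.

Means of measures on $\Omega_M$ are the same in $\Omega$ as in $\Omega_M$. Points of the added interval are too far away to be minimizers. For any other $\omega\notin\Omega_M$, (B.2) and (B.5) show that $(p(\omega),2\cdot\mathbf 1)\in\Omega_M$ is strictly closer than $\omega$ to every point of $\Omega_M$. Lemmas 1–3 therefore give (U), (i) and (ii).

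Since $\Omega_M$ is open in $\Omega$, it remains to check the lower inequality in (Q) outside $\Omega_M$. For a mixture $P$ we have $V(P)=2+O(\varepsilon_M)$, so the inequality is immediate on the added interval. For any other $\omega\notin\Omega_M$, write $u=r_M+r(\omega)$. Then $F_P(\omega)=(\sqrt2+u)^2+2p(\omega)^2$. For $M_0$ large, $2\sqrt2\,u\ge V(P)-2$, and so
$$F_P(\omega)-V(P)\ge u^2+2p(\omega)^2\ge\tfrac12d^2(\omega,\mu_P).\qquad∎$$

### Proof of Corollary 1

Theorem 2 gives the upper bound. A test with both errors at most $1/5$ requires total variation at least $3/5$, so Theorem 3 gives $\Delta^*_{n,k}\gtrsim(k+\log n)^{-1/\beta}$.

On the added interval, take Bernoulli laws with parameters $1/4$ and $1/4+z$, where $z=1/(8\sqrt n)$. We may assume $\kappa\le1/2$, and then these laws satisfy (U) and (Q). Their variances differ by at least $z/4$. By Pinsker's inequality, the laws of the entire sample under $H_0$ and $H_1$ are within $(8nz^2/3)^{1/2}<1/4$ in total variation. Hence $\Delta^*_{n,k}\gtrsim n^{-1/2}$. ∎

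## Appendix C. Proofs for the examples

In a Hadamard space, every measure $P$ of bounded support has a unique Fréchet mean, and $F_P-V(P)\ge d^2(\cdot,\mu_P)$ (Sturm, 2003). Tree space is a Hadamard space (Billera, Holmes and Vogtmann, 2001).

### Proof of Proposition 1

Any two distinct sets $A$ intersect and are not nested, so they cannot be edges of the same tree. The same holds for the sets $B$. The trees whose edges are among the $A$'s, the $B$'s and $\mathsf L$ therefore form a product
$$X=\mathcal S\times\mathcal S\times[0,\infty),$$
where $\mathcal S$ consists of $N_s$ half-lines joined at a point $o$.

Contracting all other edges defines a retraction of tree space onto $X$. It is $1$-Lipschitz on each orthant, so it does not increase path lengths. Thus $X$ carries the Euclidean product metric and contains the Fréchet mean of every measure on it.

Distinct trees of the same kind are at distance $2$, and $d^2(L_A,R_B)=1+1+2=4$. Two observations coincide with probability at most $1/N_s$. A union bound proves the claims about the distance matrix and about tests of order one.

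Consider a measure on $\mathcal S$ carried by $o$ and points at height one. Its mean is $o$ if no half-line carries more than half of the mass outside $o$. Hence $\mu_j=(o,o,\sqrt2\pi_j)$, which gives the stated values.

Let $w_i\in\{0,\sqrt2\}$ be the third coordinate of $Y_i$. With probability tending to one, the trees are distinct and each segment used by the scan contains at least two trees of each kind. On this event the segment means and the pooled mean have the form $(o,o,\bar w)$, where $\bar w$ is the corresponding average, and
$$d^2\big(Y_i,(o,o,\bar w)\big)=1+(w_i-\bar w)^2 .$$
The additive constant cancels in the variance differences and in the normalizing variance of the Dubey–Müller scan. That scan thus equals the scan of the real sequence $(w_i)$, whose law does not depend on $s$. Its limiting normalizing variance is positive because $0<\pi_j<1/2$. Theorems 1 and 2 of Dubey and Müller (2020), applied on $[0,\sqrt2]$, give the Brownian bridge limit under $H_0$ and a positive limit of the scan function at $\tau$ under $H_1$. The claims about level and power follow. ∎

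### Proof of Proposition 2

Let $T'$ be the interval $[-2,2]$ with $2^M$ legs of length $\varepsilon_M$ attached at $r_M$, for every $M$. This is a compact metric tree. The Euclidean product $\Omega=T'\times T'\times[-1,1]$ is therefore a compact Hadamard space.

Each point of $T'$ other than $0$ has a neighborhood that is a finite tree. For balls about $0$, counting legs and discretizing heights as in Lemma 4 gives (B.6). So $T'$ satisfies (E) and (L), and both properties pass to the product.

Choose the least admissible $M\ge3\log_2n$ and write $\varepsilon=\varepsilon_M$. Measure spine coordinates from $r_M$, and let $t_i$ be the tips of the legs attached there. Put
$$L_i=(t_i,0,\varepsilon/\sqrt2),\quad R_i=(0,t_i,-\varepsilon/\sqrt2),\quad u=(-2,-2,0),\quad u'=(1,0,1/\sqrt2).$$
Both laws give mass $1/2$ to $u$ and mass $1/4$ to $u'$. The remaining mass is uniform on the $L_i$ under $P_1$, and uniform on the $R_i$ under $P_2$.

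Any two distinct points among the $L_i$ and $R_i$ are at distance $2\varepsilon$. Each of them has squared distance $8+4\varepsilon+\frac32\varepsilon^2$ from $u$ and $\frac32+\varepsilon+\frac32\varepsilon^2$ from $u'$. Couple two samples by using the same occurrences of $u,u'$ and the same labels. Their distance matrices agree unless a label repeats, which has probability at most $n^22^{-M}\le1/n$.

Consider the Euclidean box where both tree coordinates lie on the spine to the left of all legs. From this box, the distances to $L_i$ and $R_i$ equal the Euclidean distances to
$$L=(\varepsilon,0,\varepsilon/\sqrt2)\qquad\text{and}\qquad R=(0,\varepsilon,-\varepsilon/\sqrt2).$$
Let $v=u/2+u'/4=(-3/4,-1,1/(4\sqrt2))$. The Euclidean mean of a mixture is $v+\{\gamma L+(1-\gamma)R\}/4$, and the ball of radius $1/2$ about it lies inside the box. By convexity this point is the Fréchet mean in $\Omega$, and $F_P-V(P)=d^2(\cdot,\mu_P)$ on that ball. Together with Sturm's inequality, this gives (U), and (Q) with $\kappa=1$.

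Finally, $|L|=|R|$, so
$$V_2-V_1=\tfrac12\langle v,L-R\rangle=\varepsilon/4\asymp(\log n)^{-1/\beta}.\qquad∎$$

## References

Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.* **20**.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* **60**.

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. in Appl. Math.* **27**, 733–767.

Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* **43**, 139–176.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Ann. Statist.* **47**, 382–414.

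Dubey, P. and Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika* **106**, 803–821.

Dubey, P. and Müller, H.-G. (2020). Fréchet change-point detection. *Ann. Statist.* **48**, 3312–3335. Numbering follows arXiv:1911.11864.

Dubey, P. and Zheng, M. (2023). Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* **19**, 1471–1495.

Jiang, F., Zhu, C. and Shao, X. (2023). Two-sample and change-point inference for non-Euclidean valued time series. arXiv:2307.04318.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.* **109**, 334–345.

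Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *Proc. SPAA*, 196–203.

Müller, R., Schuhmacher, D. and Mateu, J. (2022). ANOVA for data in metric spaces, with applications to spatial point patterns. arXiv:2201.08664.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Song, H. (2026). Nonparametric change-point detection for modern data: Representations and statistical guarantees. arXiv:2611.32158.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338**, 357–390.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
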